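# All or Nothing: Hidden Conservation Laws and Dynkin Diagrams in Game Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning in network constant-sum games with charges conserves an energy and certain linear functions of the cumulative payoffs. We ask when replicator dynamics has a further conservation law that is polynomial in the agents' strategies. For connected networks with positive charges and an interior equilibrium, we prove that none exists once a single agent faces two independent payoff differences. For networks of Matching Pennies games, with any connected graph, real payoffs and positive charges, we give a complete classification. Apart from games whose dynamics is already planar, a further law exists if and only if the game is an affine Dynkin diagram. Such a game has a complete set of laws, and almost all of its orbits are quasi-periodic. A single hidden law therefore forces complete integrability.

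## 1. Introduction

Competing learning algorithms need not settle down. In zero-sum games their behavior is recurrent (Mertikopoulos et al., 2018), and simulations of Rock-Paper-Scissors already show chaos (Sato et al., 2002). Nagarajan et al. (2020) proposed controlling such systems through conservation laws. In network constant-sum games with charges they found a conserved energy, together with linear invariants produced by symmetric agents. These laws exclude chaos when they confine the dynamics to a plane. In a long chain of agents they leave almost every dimension unconstrained. This leads to our question: *Which games have further conservation laws, and can there be enough of them to make a large network predictable?*

The Hamiltonian structure behind the known laws is well understood (Hofbauer, 1996; Bailey & Piliouras, 2019; Ota & Fujimoto, 2025). Further laws are known in particular families. A ring of Matching Pennies games gives the modified Volterra lattice, a classical integrable system (Hirota, 1973; Ablowitz & Ladik, 1975). Bogoyavlensky (1988) attached related Volterra systems to root systems; see also Damianou & Kouzaris (2004). For single-population replicator dynamics there is a growing catalogue of integrable graphs, with numerical evidence of chaos outside it (Paik & Griffin, 2022; Visomirski & Griffin, 2026).

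The closest precedents for a classification concern Toda lattices, where Dynkin diagrams also appear (Adler & van Moerbeke, 1982; Kozlov & Treshchev, 1990). Those results assume a complete set of integrals. We assume only one extra law.

**Our approach.** To construct laws, we use an action of the affine Weyl group due to Kajiwara et al. (2001). Replicator dynamics turns out to be the first-order term of its translations, and the higher-order terms yield the laws. To exclude laws, we continue the dynamics to complex payoffs. We then study a putative law on the hypersurfaces where an agent's weights sum to zero.

**Our setting.** Agents use replicator dynamics in a connected network constant-sum game with positive charges and an interior equilibrium. We study conservation laws that are polynomials, of any degree, in the mixed strategies. These are exactly the conserved expectations of statistics of finitely many independent plays. A law is *hidden* if it is independent of the energy and the linear invariants.

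**Our results.** First, every affine Dynkin diagram defines a network of Matching Pennies games that is completely integrable (Theorem 1). Examples are paths and rings of any length, and the following nine-agent tree of type $\tilde E_8$, labeled by its charges.

```
                    3
                    |
1 - 2 - 3 - 4 - 5 - 6 - 4 - 2
```

The energy and linear invariants give two laws for this game. We obtain five, so almost every orbit lies on a four-dimensional torus.

Second, there is no hidden law if any agent faces two independent payoff differences (Theorem 5). For example, one edge of Rock-Paper-Scissors excludes hidden laws in the whole network. No genericity assumption is needed.

Third, a Matching Pennies network with even one hidden law must be an affine Dynkin diagram (Theorem 6). Together with Theorem 1, this classifies these networks completely (Corollary 12).

## 2. Preliminaries

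### 2.1. Network Constant-Sum Games with Charges

There are $n\ge2$ agents, with action sets $S_i$, mixed strategies $x_i$ and charges $\lambda_i>0$. Agent $i$ receives $\sum_{j\ne i}x_i^TA^{ij}x_j$, and each matrix $\lambda_iA^{ij}+\lambda_j(A^{ji})^T$ has equal entries. We fix an interior Nash equilibrium $x^*$.

Let $U_i\subset\mathbb R^{S_i}$ consist of the vectors with sum zero, and let $U=\bigoplus_iU_i$. Define a skew-symmetric form on $U$, vanishing on each $U_i$, by
$$\{\nu,\nu'\}=\nu^TA^{ij}\nu'/\lambda_j\qquad(\nu\in U_i,\ \nu'\in U_j).$$
Let $2r$ be its rank and $U^0$ its kernel. Write $i\sim j$ if $\{U_i,U_j\}\ne0$. We always assume that this graph is connected.

The *rank of agent $i$* is $\dim U_i/(U_i\cap U^0)$. It counts her independent payoff differences as the other strategies vary.

### 2.2. Replicator Dynamics

In terms of cumulative payoffs, replicator dynamics is $\dot y_i=\sum_jA^{ij}x_j$ with $x_{ia}\propto e^{y_{ia}}$. We regard $\nu\in U$ as the function $\langle\nu,y\rangle$, so the form above defines a Poisson bracket. The vector field of a function $F$ is $X_F=\{\cdot,F\}$. The dynamics is the flow of $X_H$, where
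$$H=\sum_i\lambda_i\log Z_i,\qquad Z_i=e^{-\langle x_i^*,y_i\rangle}\sum_{a\in S_i}e^{y_{ia}}.$$
This is the energy of Nagarajan et al. (2020). Their linear invariants belong to $U^0$.

For $\nu\in U_i$, the flow of $X_\nu$ is a translation that fixes $y_i$. We call these translations the *moves* of agent $i$.

**Definition 1.** A *hidden law* is a polynomial $F(x)$ with $\{F,H\}=0$ and $X_F\wedge X_H\not\equiv0$.

The second condition says that $F$ is functionally independent of $H$ and $U^0$. If $r=1$, the dynamics is planar and no hidden law can exist.

### 2.3. Matching Pennies Networks

In a *Matching Pennies network* every agent has two actions, and
$$A^{ij}=a_{ij}\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad \lambda_ia_{ij}=-\lambda_ja_{ji}.$$
Put $z_i=(y_{i1}-y_{i2})/2$ and $u_i=x_{i1}-x_{i2}=\tanh z_i$. Dropping a constant from $H$, we have
$$\dot z_i=\sum_ja_{ij}u_j,\qquad H=\sum_i\lambda_i\log\cosh z_i,\qquad J_{ij}:=\{z_i,z_j\}=a_{ij}/\lambda_j.$$
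Define the *couplings* $b_{ij}=|J_{ij}|$, and set
$$d_i=\sum_j|a_{ij}|=\sum_jb_{ij}\lambda_j,\qquad c_{ij}=\frac{2|a_{ji}|}{d_i}=\frac{2b_{ij}\lambda_i}{d_i}.$$

**Definition 2.** A *Dynkin game* is a Matching Pennies network in which every $c_{ij}$ is an integer.

We always have $\sum_jc_{ij}\lambda_j=2\lambda_i$. In a Dynkin game, $2\,\mathrm{Id}-(c_{ij})$ is therefore an indecomposable generalized Cartan matrix with a positive null vector. These are exactly the matrices of the affine Dynkin diagrams (Kac, 1990, Chapter 4).

Conversely, every affine diagram occurs, with any orientation of its edges. Take $\lambda$ and $d$ to be its positive right and left null vectors, and put $|a_{ji}|=d_ic_{ij}/2$.

## 3. Hidden Symmetries and Quasi-Periodic Orbits

**Theorem 1.** *A Dynkin game with $r\ge2$ has $n-r$ functionally independent polynomial conservation laws that Poisson commute. In particular, it has a hidden law. Outside a proper algebraic subset of $(-1,1)^n$, every orbit is a linear flow on an invariant $r$-dimensional torus and has zero Lyapunov exponents.*

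### 3.1. The Symmetry

Give each agent an auxiliary real *angle* $\theta_j$. Let $\sigma_j$ be the map
$$z_i\mapsto z_i+\frac{a_{ij}}{d_j}\log\frac{\cosh(z_j+\theta_j)}{\cosh(z_j-\theta_j)},\qquad \theta_j\mapsto-\theta_j,\qquad \theta_i\mapsto\theta_i+c_{ji}\theta_j\quad(i\ne j).$$
These maps define an action of the affine Weyl group $W$ of the diagram. In the variables $e^{2z_i},e^{-2\theta_i}$, this is the action of Kajiwara et al. (2001); see Hasegawa (2007) for general diagrams.

We need three standard facts about $W$ (Kac, 1990, Chapter 6; Humphreys, 1990, Chapter 4). Let $\Theta=\{\theta:\sum_i\lambda_i\theta_i=0\}$.

1. On $\Theta$, the group $W$ acts through the finite Weyl group $W_0$ of an irreducible, possibly non-reduced, root system $R\subset\Theta^*$. The kernel is the abelian group $\Gamma$ of translations, which is a full lattice in $\Theta$.
2. When a reduced word for $\tau\in\Gamma$ is applied to $\theta\in\Theta$, each reflection uses an angle $\gamma(\theta)$ with $\gamma\in R$. The angles used by $\sigma_j$ sum to $(\tau,\theta)d_j/2$, for a suitably normalized invariant inner product.
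3. The number of reflections with angle $\pm\gamma$ is $|\ell_\gamma(\tau)|$, where $\ell_\gamma$ is a positive multiple of $\gamma$. For a shortest nonzero $\tau$, these numbers are at most one, except that one pair of indivisible roots may give two.

### 3.2. Independence of the Translations

For $\theta\in\Theta$, the translations act on $z$ by commuting Poisson maps that fix $0$. Let $T_\tau(\theta)$ be their derivatives at $0$, restricted to the $2r$-dimensional symplectic space $V=\operatorname{im}a$. Then:

- $T_\tau$ is a product of matrices $\mathrm{Id}+\tanh\gamma(\theta)\,E$, each with $E$ constant of rank one.
- $T_\tau(\theta)=\mathrm{Id}+(\tau,\theta)\,a+O(|\theta|^2)$.
- $T_{w\tau}(w\theta)$ is conjugate to $T_\tau(\theta)$ for $w\in W_0$.

The matrix $a$ is similar to a real skew-symmetric matrix. So $a|_V$ is diagonalizable, with nonzero imaginary eigenvalues.

**Lemma 2.** *For generic small $\theta$, the linear vector fields $\log T_\tau(\theta)$, $\tau\in\Gamma$, span $r$ dimensions at a generic point of $V$.*

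*Proof.* Let $\mathbb K=\mathbb C(e^{2\gamma}:\gamma\in R)$. The joint eigenvalues of the $T_\tau$ are characters $\chi_1^{\pm1},\dots,\chi_r^{\pm1}$ of $\Gamma$. Their values generate a finite Galois extension $\mathbb K'$ of $\mathbb K$.

Consider a valuation of $\mathbb K'$ extending the order along a component of $\{e^{2\gamma}=-1\}$. Exterior powers of $\mathrm{Id}+tE$ are affine in $t$. Hence the coefficients of the characteristic polynomial of $T_\tau$ have poles of order at most $|\ell_\gamma(\tau)|$, and so the pole orders of the eigenvalues sum to at most this number. Orders are additive in $\tau$, which gives
$$\operatorname{ord}\chi_k(\tau)=m_k\ell_\gamma(\tau),\qquad\sum_{k=1}^r|m_k|\le1.\tag{1}$$
Say that $\gamma$ *marks* $\chi_k$ if $|m_k|=1$ for some such valuation. We claim that the roots marking any given $\chi_k$ span $\Theta^*$.

Let $t_\tau\in\mathbb K$ be the sum of $\chi(\tau)+\chi(\tau)^{-1}-2$ over the Galois conjugates $\chi$ of $\chi_k$. It has two properties.

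(i) If $\theta^0$ is real and $(\tau,\theta^0)\ne0$, then $t_\tau(\epsilon\theta^0)$ vanishes to order exactly two at $\epsilon=0$. Indeed, each summand is $\epsilon^2\omega^2(\tau,\theta^0)^2+O(\epsilon^3)$ for an eigenvalue $\omega$ of $a|_V$, and $\omega^2<0$.

(ii) Suppose all roots are integers at $\theta^0$, and $t_\tau$ has poles only for roots that vanish at $\theta^0$. Then $t_\tau$ is constant in the direction $\theta^0$. Indeed, on a generic line $\theta^1+\epsilon\theta^0$ it is a rational function of $e^{2\epsilon}$ without poles. It is bounded at $0$ and $\infty$ because every $\tanh\gamma$ is.

Suppose no root marks $\chi_k$, and take a shortest $\tau$. By (1) and Fact 3, the only possible pole of $t_\tau$ is a simple pole for one pair $\pm\gamma$ of indivisible roots. By (ii), $t_\tau$ depends only on $\gamma(\theta)$. Since $\gamma$ is primitive in the root lattice, $t_\tau$ is rational in $e^{2\gamma}$. It thus has the form $A+B\tanh\gamma$, contradicting (i). So some root marks $\chi_k$.

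If all $c_{ij}\le1$, the roots form one $W_0$-orbit and each hypersurface $\{e^{2\gamma}=-1\}$ is irreducible. The multiset of the $|m_l|$ is then the same for all the valuations, so it is $\{1,0,\dots,0\}$. Hence $t_\tau$ has poles only for roots marking $\chi_k$. By (i) and (ii), these roots span.

Every other affine diagram is a path, possibly forked at one end. An eigenvector of $a$ with nonzero eigenvalue is determined by its entry at an unforked end, so $a|_V$ has simple spectrum. On a punctured neighborhood of $\theta=0$, the characters are therefore single-valued and are distinguished by their first-order terms. It follows that $\chi_k(w\tau)(w\theta)=\chi_k(\tau)(\theta)$. The roots marking $\chi_k$ then form a nonempty $W_0$-invariant set, which spans. This proves the claim.

Let $\tau_1,\dots,\tau_{n-1}$ be a basis of $\Gamma$, and suppose $\sum_{k,l}e_{kl}\log\chi_k(\tau_l)\in\mathbb K'$ with constants $e_{kl}$. Take the residue of its differential at a valuation with $|m_k|=1$. By (1), this gives $\sum_le_{kl}\ell_\gamma(\tau_l)=0$. The claim now forces all $e_{kl}=0$.

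The Kolchin–Ostrowski theorem states that primitives over a differential field are algebraically independent unless a nontrivial constant linear combination lies in the field (Kolchin, 1968). So the matrix $(\log\chi_k(\tau_l))$ has generic rank $r$. The $2r$ characters are then distinct, and the lemma follows by diagonalizing the $T_\tau$ simultaneously. □

### 3.3. From Symmetry to Conservation Laws

*Proof of Theorem 1.* At angle $\vartheta$, the map $\sigma_j$ is the time-one flow of
$$\frac{\lambda_j}{d_j}\int_{-\vartheta}^{\vartheta}\log\cosh(z_j+t)\,dt=\frac{2\lambda_j\vartheta}{d_j}\log\cosh z_j+O(\vartheta^3).$$
The higher Taylor coefficients are polynomials in $u_j$, and all brackets among the coefficients are polynomials in $u$.

Set $\theta=\epsilon\theta^0$ for a generic real $\theta^0\in\Theta$. By Fact 2 and the Baker–Campbell–Hausdorff formula, $\tau$ is the formal time-one flow of a series
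$$G_\tau\in\epsilon(\tau,\theta^0)H+\epsilon^2\mathbb R[u][[\epsilon]],$$
which is even in $z$.

Since translations commute, the coefficients of $\{G_\tau,G_{\tau'}\}$ are invariant under all moves. A nonconstant polynomial in $u$ has a pole on some $\{\cosh z_i=0\}$, and a neighbor of $i$ moves that pole. So these coefficients are constants. They vanish at $z=0$, and hence the $G_\tau$ commute.

The linear part of $X_{G_\tau}$ on $V$ is $\log T_\tau$. By Lemma 2, we can choose $r$ real linear combinations of the $G_\tau$ with independent vector fields. We arrange that $G_1=\epsilon H+\cdots$ and that the others lie in $\mathbb R[u][[\epsilon]]$.

The matrix $(2a_{ij}/d_j)$ is integral. So we may scale the charges to integers and choose a basis of $U^0$ made of integer combinations $\nu$ of the $z_i$. Put
$$F_1=e^{-2G_1/\epsilon}=\prod_i(1-u_i^2)^{\lambda_i}\,(1+O(\epsilon)).$$
Take $F_1$, the other $r-1$ series, and the $n-2r$ series $e^{2\nu}F_1^M$ for a large integer $M$. These are $n-r$ commuting elements of $\mathbb R[u][[\epsilon]]$ with independent differentials.

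We remove $\epsilon$ by the argument of Ziglin (1982). Among all such tuples with first entry $F_1$, choose one that minimizes the order in $\epsilon$ of $dF_1\wedge\dots\wedge dF_{n-r}$. Suppose the constant terms $F_k^0$ are algebraically dependent. Take the first dependent initial segment $F_1^0,\dots,F_k^0$, and a relation $Q$ of least degree in its last variable. Then $k\ge2$ and $\partial_kQ(F^0)\ne0$. Replacing $F_k$ by $Q(F_1,\dots,F_k)/\epsilon$ lowers the order, a contradiction.

Thus the $F_k^0$ are independent commuting polynomials. They are conserved because $F_1^0=e^{-2H}$. One of them is hidden because $n-r>n-2r+1$.

Their common level sets in $(-1,1)^n$ are compact, since $H$ is proper. Their critical values lie in a proper algebraic set. Off its preimage, the Liouville–Arnold theorem (Arnold, 1989) gives linear flows on $r$-tori. In action-angle coordinates, the derivative of the flow grows at most linearly in time. □

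## 4. Invariant Functions in General Games

We return to arbitrary action sets and allow $y$ to be complex.

### 4.1. Walls

An *exponential sum* is a finite sum $\sum f_\nu e^\nu$ whose exponents $\nu\in U$ differ by integer vectors. Up to a factor $e^\nu$, it is a Laurent polynomial in the weights $e^{y_{ia}}$.

The *frequency* of $e^\nu$ under $X_\alpha$ is $\{\nu,\alpha\}$. If a sum vanishes on a set invariant under $X_\alpha$, so does its component of each frequency.

The *wall* of agent $i$ is $\Pi_i=\{Z_i=0\}$. We write $\Pi_{ij}=\Pi_i\cap\Pi_j$, and similarly for three agents. In the weights, the walls are hyperplanes in disjoint sets of variables. So an exponential sum that vanishes on an open piece of an intersection of walls vanishes on all of it, and one that vanishes on $\Pi_i$ is divisible by $Z_i$.

On $\Pi_i$, the differential $dZ_i$ is proportional to the weight vector, which is a generic vector of $U_i\otimes\mathbb C$. The orbits of $X_{Z_i}$ are straight lines. For $j\sim i$, they cross $\Pi_j$ transversally at generic points of $\Pi_{ij}$.

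**Lemma 3.** *(a) Let $G\ne0$ be an exponential sum divided by powers of the $Z_i$, with $\{G,H\}=0$. Its orders $o_i$ along the walls satisfy $o_i=\delta\lambda_i$ for a single real $\delta$. Hence $Ge^{-\delta H}$ is an exponential sum.*

*(b) If an exponential sum $F$ commutes with $H$, then for each $i$ we can write $F=\phi+Z_i\psi$, with $\phi$ invariant under the moves of $i$.*

*Proof.* Let a conserved function be holomorphic near a generic point of $\Pi_i$. The residue of its bracket with $H$ shows that it is constant along the lines of $X_{Z_i}$ in $\Pi_i$.

For (a), apply this to $Ge^{-o_iH/\lambda_i}$, which is generically nonzero on $\Pi_i$. Near a generic point of $\Pi_{ij}$, with $j\sim i$, it is a holomorphic function times $Z_j^{o_j-o_i\lambda_j/\lambda_i}$. It cannot tend to zero along a generic line, so $o_j/\lambda_j\le o_i/\lambda_i$. Symmetry and connectivity give equality.

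For (b), split $F=\sum F_\ell$ according to the functional $\ell=\{\nu,\cdot\}|_{U_i}$. On $\Pi_i$ we have $\sum\ell(dZ_i)F_\ell=0$, and the terms vanish separately. So $Z_i$ divides $F_\ell$ whenever $\ell\ne0$. □

### 4.2. Frozen Agents

For the rest of this section and the next, suppose that the game has a hidden law. By Lemma 3(a), there is a conserved exponential sum $F$ with $X_F\wedge X_H\not\equiv0$. Fix one that minimizes the order of $X_F\wedge X_H$ along $\Pi_1$. This order is always at least $-1$.

Agent $k$ is *frozen* on the edge $ij$ if $\{F,U_k\}=0$ on $\Pi_{ij}$. By Lemma 3(b), $\{F,U_k\}=0$ on $\Pi_k$. In particular, $i$ and $j$ are frozen on $ij$.

**Lemma 4.** *Suppose $k$ is frozen on $ij$ and adjacent to $i$ or $j$. Then for all $\nu_i\in U_i$, $\nu_j\in U_j$ and $\nu_k\in U_k$,*
$$\beta(\nu_i,\nu_j,\nu_k):=\{\nu_j,\nu_k\}\nu_i+\{\nu_k,\nu_i\}\nu_j+\{\nu_i,\nu_j\}\nu_k\in U^0.$$

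*Proof.* Let $\mathcal D$ be the connected component of the frozen agents that contains $i$ and $j$. Let $U_{\mathcal D}=\bigoplus_{m\in\mathcal D}U_m$.

*Step 1: every edge in $\mathcal D$ has the same frozen agents.* Let $m\sim i$ be frozen on $ij$. The lines of $X_{Z_i}$ identify open pieces of $\Pi_{ij}$ and $\Pi_{im}$. Along a line, $X_F=X_\phi+\psi X_{Z_i}$ changes by a multiple of $X_{Z_i}$. Its $m$-th block vanishes at both ends, while that of $X_{Z_i}$ is nonzero. So $X_F$ is the same at both ends. Repeating this reaches every edge of $\mathcal D$.

*Step 2: if $l\notin\mathcal D$ and $\nu\in U_{\mathcal D}$, then $\beta(\nu_i,\nu_j,\nu)$ commutes with $U_l$.* Let $V_{\mathcal D}$ be the span of the moves of $\mathcal D$. It is generically transverse to $\Pi_{ij}$, and $dF$ annihilates it along $\Pi_{ij}$. So locally $F$ agrees to first order along $\Pi_{ij}$ with a $V_{\mathcal D}$-invariant function. Hence $dF$ is locally constant on the fibers $\Pi_{ij}\cap(y+V_{\mathcal D})$.

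Suppose the assertion fails. At a generic point of $\Pi_{ijl}$, the vector $X_\beta$ with $\beta=\beta(dZ_i,dZ_j,\nu)$ is tangent to the fiber and transverse to $\Pi_l$. All nearby fibers then meet $\Pi_l$, where $\{F,U_l\}=0$. So $l$ is frozen and adjacent to $\mathcal D$, a contradiction.

*Step 3: not every agent is frozen.* Suppose otherwise. Then $X_F=0$ on $\Pi_{ij}$, so $X_F$ is parallel to $X_{Z_i}$ on all of $\Pi_i$. Thus on $\Pi_i$, the sum $F$ commutes with every $\alpha\in U$ that commutes with $U_i$. Splitting into frequencies gives $F\equiv f_i\pmod{Z_i}$, with $f_i$ in the group algebra $\mathbb C[U_i+U^0]$. Define $f_j$ in the same way.

Let $E=(U_i+U^0)\cap(U_j+U^0)$, and let $\mathbb L$ be the fraction field of $\mathbb C[E]$. Put
$$\mathcal R_i=\big(\mathbb C[U_i+U^0]\otimes_{\mathbb C[E]}\mathbb L\big)/(Z_i),$$
and define $\mathcal R_j$ likewise. These rings are nonzero, because $E$ contains neither $U_i$ nor $U_j$.

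Since $f_i-f_j\in(Z_i,Z_j)$, we have $f_i\otimes1=1\otimes f_j$ in $\mathcal R_i\otimes_{\mathbb L}\mathcal R_j$. So $F$ agrees on $\Pi_i$ with some $f\in\mathbb L$.

On $\Pi_i$, the field $X_f$ is parallel to $X_{Z_i}$. But $f$ commutes with $U_j$ and $Z_i$ does not, so $X_f=0$ there. Invariance under the moves of $j$ gives $X_f=0$ everywhere. Hence $Z_i$ divides $pF-p'$ for some $p,p'\in\mathbb C[U^0]$ with $p\ne0$. Splitting the exponents into cosets of the integer lattice, we may assume that $p$ and $pF-p'$ are exponential sums.

By Lemma 3(a), $F'=(pF-p')e^{-\delta H}$ is a conserved exponential sum for some $\delta>0$. It satisfies $X_{F'}\wedge X_H=pe^{-\delta H}X_F\wedge X_H$. No $Z_m$ divides $p$, since $p$ is invariant under all moves. This contradicts the choice of $F$.

*Step 4: conclusion.* By Step 3, some $l\notin\mathcal D$ is adjacent to $\mathcal D$. Choose $\nu_l\in U_l$ so that $\eta=\{\cdot,\nu_l\}$ is nonzero on $U_{\mathcal D}$, and let $\omega$ be the bracket on $U_{\mathcal D}$.

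Evaluate $\eta\wedge\omega$ on vectors belonging to three agents of $\mathcal D$. If two of these agents are adjacent, the result is zero by Steps 1 and 2. Otherwise it is trivially zero. So $\eta\wedge\omega=0$, and $\omega$ has rank two.

The expression $\{\beta(\nu_i,\nu_j,\nu_k),\nu\}$ is a $4\times4$ Pfaffian. It therefore vanishes for $\nu\in U_{\mathcal D}$. For the remaining agents it vanishes by Step 2. □

**Theorem 5.** *If some agent has rank at least two, the game has no hidden law.*

*Proof.* Suppose there is a hidden law, and let $i$ be any agent. Choose $\nu_i,\nu_j$ with $\{\nu_i,\nu_j\}\ne0$, and apply Lemma 4 with $k=i$. Every vector of $U_i$ is then a multiple of $\nu_i$ modulo $U^0$, so $i$ has rank one. □

## 5. Reverse-Engineering the Game

**Theorem 6.** *A Matching Pennies network with a hidden law is a Dynkin game.*

We keep the sum $F$ of Section 4.2. We have $r\ge2$, so the graph is not a star.

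Put $w_i=z_i-\mathrm i\pi/2$ and $D_i=X_{z_i}$. The conservation of $F$ reads
$$\sum_l\lambda_l\coth w_l\;D_lF=0.\tag{2}$$
Let $F^{(i)}$ be the restriction of $F$ to $w_i=0$. It is $D_i$-invariant by Lemma 3(b).

We will use a *transfer principle*. For $i\sim j$, both $F^{(i)}$ and $F^{(j)}$ are pulled back from their common restriction, by the projections along $D_i$ and $D_j$. So if $\alpha$ commutes with $z_i$ and $z_j$, they have the same frequencies under $X_\alpha$. Corresponding components vanish to the same order on each hyperplane $\alpha=\text{const}$.

### 5.1. Short Cycles

A path $j\sim i\sim k$ with $j\ne k$ is *proper* if $j$ and $k$ are not both leaves. Since the graph is not a star, every neighbor of a non-leaf $i$ belongs to a proper path centered at $i$. For such a path put
$$\beta=w_k/J_{ki}-w_j/J_{ji}.$$

**Lemma 7.** *The graph has no triangles. Every 4-cycle $1,2,3,4$ has $\rho:=J_{12}J_{34}/(J_{32}J_{14})=-1$. For every proper path, $X_\beta F^{(i)}\not\equiv0$.*

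*Proof.* Given a cycle $1,2,\dots$, start on $w_1=w_2=0$. Move along $D_2$ until $w_3=0$, and continue around the cycle until $w_1=w_2=0$ again. This defines a linear map $T$ that preserves $F$. It permutes the finitely many exponents of the restriction of $F$.

For a triangle, $Tw=w+w_3A$. Here $A$ is a combination of $D_1,D_2,D_3$ with nonzero coefficients, and it fixes $w_1,w_2,w_3$. An exponent with a finite orbit must vanish on $A$. So agent 3 is frozen on the edge $12$. By Lemma 4, $z_1,z_2,z_3$ span a plane modulo $U^0$.

Any neighbor of an agent in this plane is adjacent to at least two of $1,2,3$. It forms a triangle with them, so it also lies in the plane. Connectivity gives $r=1$, a contradiction.

For a 4-cycle,
$$Tw=w+w_3A+w_4B,\qquad A=\frac{J_{12}D_4-J_{14}D_2}{J_{32}J_{14}},\qquad B=\frac{J_{23}D_1-J_{21}D_3}{J_{43}J_{21}}.$$
This map multiplies $w_3$ by $\rho$ and $w_4$ by $1/\rho$. If $\rho\ne-1$, the sums $1+\rho+\dots+\rho^N$ are all distinct, as are those for $1/\rho$. So every exponent vanishes on $A$ and $B$, and agents 3 and 4 are frozen. By Lemma 4, opposite vertices are *twins*, meaning that their rows of $J$ are proportional.

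Now suppose two twins have degree at least two. Any two of their neighbors complete a 4-cycle with $\rho=1$, so those neighbors are twins too. Repeating this once shows that two classes of twins exhaust the graph, and $r=1$.

Thus twins are leaves, and every 4-cycle has $\rho=-1$. Finally, $X_\beta F^{(i)}\equiv0$ would make $k$ frozen on $ij$, and then $j,k$ would be twins by Lemma 4. □

### 5.2. Orders of Vanishing

An *extreme component* under $X_\alpha$ is the component of largest frequency if that is positive, or of smallest frequency if that is negative. We estimate its order of vanishing in two ways.

**Lemma 8.** *For a proper path, let an extreme component of $F^{(i)}$ under $X_\beta$ have frequency $K$ and vanish to order $N$ on $\beta=0$. Then*
$$2N/|K|\ge\max(c_{ji},c_{ki}).$$
*This component also vanishes on $\beta=\pm\mathrm i\pi/b_{ij}$.*

*Proof.* For any agent $m$, expand $F=\sum_Mw_m^MF_M$. The coefficient of $w_m^{M-1}$ in (2) gives
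$$\lambda_mD_mF_M+MF_M\sum_l\lambda_lJ_{ml}\coth w_l=-\sum_{l\ne m}\lambda_l\coth w_l\,D_lF_{M-1}+\cdots,\tag{3}$$
where the dots are constant multiples of $D_mF_{M-2},D_mF_{M-4},\dots$.

Follow $D_m$ to $\pm\infty$. The sum on the left tends to $\mp d_m$. So if $F_M$ has a largest or smallest frequency outside the range of the earlier coefficients, that frequency equals $\pm Md_m/\lambda_m$. By induction, all frequencies of $F_M$ have size at most $Md_m/\lambda_m$. Equivalently, the component of $F$ with frequency $K'$ under $D_m$ vanishes on $w_m=0$ to order at least $|K'|\lambda_m/d_m$.

Transfer the given component to $F^{(j)}$. There $X_\beta$ acts as $D_k/J_{ki}$, and $\beta=0$ means $w_k=0$. Taking $m=k$ and $|K'|=b_{ik}|K|$ gives $2N/|K|\ge c_{ki}$. The other bound is symmetric.

The last assertion holds because $X_\beta F=0$ wherever $w_i=w_k=0$ and $w_j=\pm\mathrm i\pi$. □

Fix an agent $i$, and call $m\ne i$ *far* if $m\not\sim i$. Along a line of $D_i$ with parameter $s$, write $w_j=J_{ji}(s-s_j)$ for each neighbor $j$. Put
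$$P=\prod_{j\sim i}(\sinh w_j)^{\mu_j},\qquad\mu_j=\lambda_j/\lambda_i.$$
A *period* of $i$ is an integral $I=\oint ds/P$ over a loop on which $P$ is single-valued. It is locally a holomorphic function of the differences $s_j-s_k$.

**Lemma 9.** *If $I\not\equiv0$ is a period of $i$, then $F^{(i)}$ commutes with*
$$H'=\sum_{m\ \mathrm{far}}\lambda_m\log\sinh w_m-\lambda_i\log I.$$
*Let $\alpha$ be an affine function on $w_i=0$ that commutes with $z_i$. Suppose that $H'$ is an $X_\alpha$-invariant function plus terms $q_p\log\sinh\alpha_p$, with $\alpha_p$ affine and $\{\alpha_p,\alpha\}\ne0$. Suppose also that $h=\sum_pq_p|\{\alpha_p,\alpha\}|>0$, and that near a generic point of $\alpha=\alpha_0$ the invariant part is $q\log(\alpha-\alpha_0)$ plus a holomorphic function.*

*Then an extreme component of $F^{(i)}$ with frequency $K$ vanishes on $\alpha=\alpha_0$ to order exactly $|K|q/h$.*

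*Proof.* Equation (3) with $m=i$ and $M=1$ says that
$$\Big\{F^{(i)},\sum_{m\ \mathrm{far}}\lambda_m\log\sinh w_m+\lambda_i\log P\Big\}=-\lambda_iP\,\partial_s(F_1/P).$$
Divide by $P$ and integrate over the loop. Since $F^{(i)}$ is independent of $s$, this gives the first assertion.

For the second, take $K>0$; the other sign is symmetric. Follow $X_\alpha$ to $+\infty$. In the limit, the extreme component $\phi$ commutes with the function $H_\infty$ obtained by replacing each $\log\sinh\alpha_p$ with $\operatorname{sgn}\{\alpha_p,\alpha\}\,\alpha_p$.

We have $\{H_\infty,\alpha\}=h$ and $\{\log\phi,\alpha\}=K$. If $\phi$ has order $N$ on $\alpha=\alpha_0$, the residue of $\{\log\phi,H_\infty\}$ there is $Kq-Nh$. This must vanish. □

For a proper path take $\alpha=\beta$. The neighbors of $i$ commute with one another, so every period is $X_\beta$-invariant. Every 4-cycle has $\rho=-1$, so the two terms in $\{z_m,\beta\}$ never have opposite signs. Therefore
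$$h=\sum_{m\ne i}\lambda_m\Big(\frac{b_{mj}}{b_{ij}}+\frac{b_{mk}}{b_{ik}}\Big)=2\Big(\frac{\lambda_j}{c_{ji}}+\frac{\lambda_k}{c_{ki}}-\lambda_i\Big)>0.\tag{4}$$
A nonzero period holomorphic across $\beta=0$ would give $q\le0$, whereas Lemma 8 gives $N>0$. We conclude:

$(\ast)$ *For a proper path, every period holomorphic across $s_j=s_k$ vanishes identically.*

### 5.3. The Neighborhood of an Agent

Let $g_i$ be the smallest coupling on an edge at $i$.

**Lemma 10.** *(a) The couplings at a non-leaf $i$ are $(g_i,g_i)$, $(2g_i,g_i)$ or $(g_i,g_i,g_i)$.*

*(b) For a non-leaf, $\kappa_i=d_i/(2g_i\lambda_i)$ is a positive integer.*

*(c) For a leaf $i$ with neighbor $j$, the ratio $\lambda_j/\lambda_i$ is a positive integer.*

*Proof.* (a) Suppose first that $i$ has degree at least three. Two nearby zeros of $P$ from different neighbors, with exponents $\mu$ and $\mu'$, always carry a period that is not identically zero:

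- If $\mu$ or $\mu'$ is an integer, take the residue at that zero. It blows up as the other zero approaches.
- If none of $\mu,\mu',\mu+\mu'$ is an integer, take the Pochhammer loop around the two zeros. Its leading coefficient is a nonzero multiple of the beta value $B(1-\mu,1-\mu')\ne0$.
- If only $\mu+\mu'$ is an integer, take a circle around both zeros. When they coincide this is a residue, which blows up as a zero from a third neighbor approaches.

Fix a proper path $j\sim i\sim k$. If there were two further neighbors, a period around two of their zeros would contradict $(\ast)$. So the degree is three.

If $b_{ij}>b_{ik}$, the zero $s_j+\mathrm i\pi/b_{ij}$ meets no zero from $k$ when $s_j=s_k$. Pairing it with a zero from the third neighbor again contradicts $(\ast)$. So proper paths have equal couplings. A non-leaf neighbor forms a proper path with each of the other two, and hence all three couplings agree.

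Now let the degree be two, and suppose $b_{ij}>b_{ik}$ and $b_{ij}\ne2b_{ik}$. Set $s_j=0$. The zeros $\mathrm i\pi/b_{ij}$ and $2\mathrm i\pi/b_{ij}$ meet no zero from $k$ for any real $s_k\ge0$. If $\mu_j$ is an integer, take the residue at the first. Otherwise take the Pochhammer loop around both, joined through the left half-plane.

This period vanishes by $(\ast)$. Expanding it for large $s_k$ gives
$$\oint(\sinh b_{ij}s)^{-\mu_j}e^{\xi b_{ij}s}\,ds=0\qquad\text{for }\xi=(\mu_k+2M)\,b_{ik}/b_{ij},\quad M=0,1,\dots$$
In the residue case, the left side has only finitely many zeros in $\xi$. In the other case, Cauchy's beta integral shows that it is a nonvanishing factor times
$$\Gamma\Big(1-\frac{\mu_j+\xi}2\Big)^{-1}\Gamma\Big(1-\frac{\mu_j-\xi}2\Big)^{-1}.$$
Its large zeros have spacing $2$, while the required zeros have spacing less than $2$. Both cases are contradictions.

(b) Use (3) with $m=i$ and $M=1$. Its residue at $w_j=0$ gives $F_1=D_jF^{(i)}/J_{ji}$ there, and similarly for $k$. If $F_1$ were $D_i$-invariant, both identities would hold everywhere. This would give $X_\beta F^{(i)}=0$, contrary to Lemma 7.

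So $F_1$ has a nonzero extreme frequency, which equals $\pm d_i/\lambda_i$ by the proof of Lemma 8. The frequencies of $F$ under $D_i$ include zero, and by (a) they differ by multiples of $2g_i$. This proves (b).

(c) Put $\mu=\lambda_j/\lambda_i$. Use the coordinates $w_i$, $s=w_j$ and $\hat w_m=w_m-(J_{mj}/J_{ij})w_i$ for $m\ne i,j$. The $\hat w_m$ commute with $w_i$ and $s$. Write
$$F=F^{(i)}+w_iG_1+w_i^2G_2+\cdots,\qquad\sum_{m\ne i,j}\lambda_m\log\sinh w_m=H_0+w_iH_1+\cdots.$$
The exponents of $F$ in $s$ are even integers, since zero is one of them. For $M=1$, and also for $M=2$ provided $G_1=0$, equation (2) gives
$$J_{ij}\lambda_i\big(M\mu\,G_M\coth s-\partial_sG_M\big)+\{F^{(i)},H_{M-1}\}=0.$$
A nonzero extreme exponent of $G_M$ in $s$ must equal $\pm M\mu$. If $\mu$ is not an integer, this is impossible for $M=1,2$. So $G_M$ is independent of $s$, and the pole of $\coth s$ forces $G_M=0$. We obtain $\{F^{(i)},H_1\}=0$, that is,
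$$\sum_{m\sim j,\ m\ne i}\frac{\lambda_mJ_{mj}}{\sinh^2w_m}\,D_mF^{(i)}=0.$$
The agents in this sum commute with one another. Splitting into their joint frequencies gives $D_mF^{(i)}=0$ for each of them. This contradicts Lemma 7 for a proper path $i\sim j\sim m$. □

Call $i$ *good* if every $c_{ij}$ is an integer. For a non-leaf, $c_{ij}=b_{ij}/(g_i\kappa_i)$, so good means $\kappa_i=1$. For a leaf, $2/c_{ij}$ is a positive integer. In both cases,
$$i\text{ is good if }c_{ij}\ge1\text{ on an edge with }b_{ij}=g_i.\tag{5}$$

### 5.4. From One Agent to the Whole Network

For a non-leaf $i$, the function $P$ has two or three zeros $s_p$ modulo $\mathrm i\pi/g_i$. A neighbor with coupling $2g_i$, which we call *heavy*, supplies two of them. Their exponents $\mu_p=\lambda_p/\lambda_i$ sum to $2\kappa_i$.

A *hub* is a good non-leaf with three zeros, or with two zeros of exponent one. Any other good non-leaf has degree two, equal couplings, and charge equal to the mean of its neighbors' charges.

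A hub exists. By Lemma 10(c), some non-leaf has maximal charge. Its exponents are at most one and their sum is even, so it is a hub.

**Lemma 11.** *Let $i$ be a hub.*

*(a) Let $i=m_0,m_1,\dots,m_t=m$ be a path with $t\ge2$, such that $m$ is adjacent to none of $m_0,\dots,m_{t-2}$. Then*
$$b_{m_{t-1}m}\ge b_{m_{t-2}m_{t-1}},\qquad\frac{2b_{m_{t-1}m}\lambda_m}{d'_m}\ge c_{m_{t-2}m_{t-1}}.$$
*Here $d'_m=d_m-(2\lambda_j-\lambda_i)b_{jm}$ if $i$ has a heavy neighbor $j$, and $d'_m=d_m$ otherwise.*

*(b) Every neighbor of $i$ is good.*

*Proof.* Substitute $\zeta=e^{2g_is}$. Since the exponents sum to two, $ds/P$ is a constant times $\prod_p\zeta_p^{\mu_p/2}(\zeta-\zeta_p)^{-\mu_p}\,d\zeta$. A Möbius map sending the $\zeta_p$ to fixed positions shows that every period is a constant times
$$\prod_{p<p'}\big(\sinh g_i(s_p-s_{p'})\big)^{1-\mu_p-\mu_{p'}}.$$
Some period is nonzero: take a residue if an exponent equals one, and a Pochhammer loop otherwise. So Lemma 9 applies with
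$$H'=\sum_{m\ \mathrm{far}}\lambda_m\log\sinh w_m+\sum_{p<p'}(\lambda_p+\lambda_{p'}-\lambda_i)\log\sinh g_i(s_p-s_{p'}).$$

(a) Take $\alpha=w_m$. Under $D_m$, zeros from different neighbors never move in the same direction, because $\rho=-1$. Their speeds therefore add in the formula for $h$.

A neighbor $j$ with a single zero $p$ contributes $\lambda_jb_{jm}$ to $h$, since $\sum_{p'\ne p}(\lambda_p+\lambda_{p'}-\lambda_i)=\lambda_j$. If $j$ is heavy and $k$ is the other neighbor, then $2\lambda_j+\lambda_k=2\lambda_i$. So $j$ contributes $(\lambda_i-\lambda_j)b_{jm}=\lambda_kb_{jm}/2$. Hence $h=d'_m>0$.

By Lemma 9, an extreme component of $F^{(i)}$ with frequency $K$ under $D_m$ vanishes to order $|K|\lambda_m/d'_m$ on $w_m=0$. It does not vanish on $w_m=\alpha_0$ unless $\alpha_0\in\mathrm i\pi\mathbb Z$.

Transfer these facts along the path to $F^{(m_{t-2})}$. Compare them with Lemma 8 for the proper path $m_{t-2}\sim m_{t-1}\sim m$. The bound on the order gives the second inequality. The additional zero at $w_m=\mathrm i\pi\,b_{m_{t-1}m}/b_{m_{t-2}m_{t-1}}$ gives the first.

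(b) By (a) with $t=2$, a non-leaf neighbor $j$ has $b_{ij}=g_j$, so $c_{ji}=1/\kappa_j$. Thus every neighbor has $c_{ji}\le1$, unless it is a leaf with $\lambda_j=\lambda_i$ and $c_{ji}=2$.

Take a proper path $j\sim i\sim k$ with $c_{ji}\ge c_{ki}$. Lemmas 8 and 9, together with (4), give
$$\frac{\lambda_j+\lambda_k-\lambda_i}{\lambda_j/c_{ji}+\lambda_k/c_{ki}-\lambda_i}\ge c_{ji}.$$
In particular $\lambda_j+\lambda_k>\lambda_i$, and
$$(c_{ji}-1)\lambda_i\ge(c_{ji}/c_{ki}-1)\lambda_k\ge0.\tag{6}$$
If $c_{ji}\le1$, this forces $c_{ji}=c_{ki}=1$.

Otherwise $j$ is a good leaf with $\lambda_j=\lambda_i$. If $i$ had degree three, its other neighbors would have charges summing to $\lambda_i$. They could not form a proper path, so the graph would be a star. Hence $i$ has degree two, $k$ is not a leaf, and $\lambda_k\in\{\lambda_i,\lambda_i/2\}$. Now (6) gives $1/\kappa_k=c_{ki}\ge2/3$, so $\kappa_k=1$.

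Every neighbor lies on a proper path, so (b) follows from (5). □

*Proof of Theorem 6.* We show that every agent $m$ is good, by induction on its distance from a fixed hub. On a shortest path to $m$, let $i=m_0$ be the last hub before $m=m_t$. The case $t=1$ is Lemma 11(b). For $t\ge2$, the agents $m_1,\dots,m_{t-1}$ are good and are not hubs, so they have degree two.

Suppose first that $m$ is not adjacent to a heavy neighbor of $i$. Then $d'_m=d_m$, and Lemma 11(a) gives $c_{m\,m_{t-1}}\ge1$. By (5), we are done unless $m$ has a neighbor $m'$ with smaller coupling.

In that case Lemma 11(a) cannot apply to the path extended to $m'$, so $m'\sim i$. Thus $t=2$, and $i,m_1,m,m'$ is a 4-cycle. Since $|\rho|=1$, agent $m_1$ is heavy for $i$, a contradiction.

Now suppose $m$ is adjacent to a heavy neighbor $j$ of $i$, and let $k$ be the other neighbor of $i$. Both are good. If $j$ is a hub, then $m$ is good by Lemma 11(b). Otherwise $2\lambda_j-\lambda_i=\lambda_m$. As $c_{ij}=2$, Lemma 11(a) for the path $i,j,m$ gives
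$$b_{jm}\lambda_m\ge d_m-b_{jm}\lambda_m,$$
that is, $c_{mj}\ge1$.

Again we are done unless $m$ has a neighbor with smaller coupling, which as before must be $k$. In that case $d_m=b_{km}(2\lambda_j+\lambda_k)=b_{jm}\lambda_i$, so $\lambda_m\ge\lambda_i/2$. Since $j$ and $k$ are good, each has charge at least $(\lambda_i+\lambda_m)/2\ge3\lambda_i/4$. This contradicts $2\lambda_j+\lambda_k=2\lambda_i$. □

**Corollary 12.** *For a connected Matching Pennies network with positive charges and $r\ge2$, the following are equivalent:*

1. *It has a hidden law.*
2. *It has $n-r$ independent commuting polynomial conservation laws.*
3. *It is a Dynkin game.*

*Proof.* Theorem 6 gives $1\Rightarrow3$, and Theorem 1 gives $3\Rightarrow2$. The inequality $n-r>n-2r+1$ gives $2\Rightarrow1$. □

## 6. Discussion

**Designing predictable games:** Among Matching Pennies networks, Corollary 12 lists every game in which hidden polynomial laws can produce order. Membership is decided by testing whether the numbers $2|a_{ji}|/\sum_k|a_{ik}|$ are integers. The exceptional diagrams require unequal charges, so the charges of Nagarajan et al. (2020) are essential to the list.

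**Invariant measures:** Nagarajan et al. (2020) suggested invariant measures as a solution concept. In a Dynkin game, almost every orbit equidistributes on a subtorus of its invariant torus. The long-run distribution of play is Haar measure on that subtorus.

**What remains open:** Our negative results concern polynomial laws and do not by themselves prove chaos. Theorems 5 and 6 also leave out games in which every agent has rank one but which are not Matching Pennies networks, such as general two-action games with non-uniform equilibria. We do not treat charges of mixed sign or other regularizers.

## 7. Conclusion

For replicator dynamics in connected, positively charged networks, the energy and the linear invariants account for all polynomial conservation laws as soon as one agent has rank two. The same holds for every Matching Pennies network outside the affine Dynkin diagrams. On those diagrams, an affine Weyl group supplies enough laws to make almost all learning trajectories quasi-periodic, however many agents there are.
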